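# Laplace estimation of a monotone density: exact uniform convergence rates and the limits of bias reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case accuracy of the Laplace (quasi–posterior mean) version of the isotonic density estimator when one input parameter is used throughout an interior interval. Consider nonincreasing densities of Hölder smoothness $s>1$, and measure risk by the $\mathbb L^p$ norm of the root mean square error. For nonrandom divergent input parameters and priors whose logarithms are uniformly Lipschitz, the smallest worst case risk has exact order $n^{-2\sigma/(5\sigma+1)}$, where $\sigma=\min\{s,3+4/(p-1)\}$. This improves on $n^{-1/3}$ but never reaches $n^{-2/5}$, and a flat prior attains it. The lower bound persists if the data select an input parameter and a prior, common to all points, from $\exp(n^{1/5})$ arbitrary candidates designed with knowledge of the true density. For such procedures, a single cubic density forces a maximal pointwise root mean square error of order at least $n^{-3/8}$.

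**Keywords and Phrases:** Laplace Estimation; Monotone Density; Lower Bounds; Saturation.

**JEL Classification Codes:** C13; C14.

## 1. Motivation

This paper establishes how much can be gained, uniformly, by the smoothing method of Jun, Pinkse, and Wan (JPW 2015) in the example that they work out in detail. Let $\boldsymbol F_n$ be the empirical distribution function of $n$ independent draws from a nonincreasing density $f$ on $[0,1]$ with distribution function $F$. Adapting Chernozhukov and Hong (2003), JPW put

$$
\hat{\boldsymbol\theta}(\eta)=\frac{\int\theta\exp[\alpha^2\{\boldsymbol F_n(\theta)-\theta\eta\}]\,\pi(d\theta)}{\int\exp[\alpha^2\{\boldsymbol F_n(\theta)-\theta\eta\}]\,\pi(d\theta)},\tag{1}
$$

and estimate $f(x)$ by the solution $\hat{\boldsymbol f}(x)$ of $\hat{\boldsymbol\theta}(\eta)=x$. Here $\alpha=\alpha_n$ is an input parameter and $\pi$ is a quasi prior. The resulting curve is smooth and automatically decreasing.

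Fix $f$ and a point at which $f'<0$. JPW show that if $f$ is twice continuously differentiable, then $\alpha_n\asymp n^{1/5}$ reduces the $n^{-1/3}$ error of the Grenander (1956) estimator to $n^{-2/5}$. They also argue that, given more derivatives, a suitable prior removes further bias terms and brings the error close to $n^{-1/2}$. The analogous gains from higher order kernels are uniform over Hölder classes, so one would hope that these are as well.

They are not, and we obtain three results that measure the shortfall. Risk is the $\mathbb L^p$ norm over $[1/4,3/4]$ of the root mean square error, and the same $\alpha$ is used at all points.

First, for priors whose logarithms are uniformly Lipschitz, we find the exact order of the worst case risk for every nonrandom divergent $\alpha_n$. For smoothness $s>1$ its minimum is

$$
n^{-2\sigma/(5\sigma+1)},\qquad \sigma=\min\Big\{s,\ 3+\frac4{p-1}\Big\},\tag{2}
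$$

where $\sigma=s$ if $p=1$ and $\sigma=\min(s,3)$ if $p=\infty$. The exponent lies strictly between $1/3$ and $2/5$.

Second, other priors cannot improve on (2) if one prior is used for the whole curve. The prior may be rough or discrete, vary with $n$, and be designed by someone who knows $f$. The data may then select it, together with $\alpha$, from $\exp(n^{1/5})$ candidates.

Third, the obstruction does not require densities that vary with $n$. For $f(x)=1-(x-1/2)^3$, every such procedure has maximal pointwise root mean square error of order at least $n^{-3/8}$, and mean integrated square error of order at least $n^{-7/9}$.

None of this contradicts the pointwise theorems of JPW. The loss arises where $f'$ is close to zero, which Hölder classes permit. Nor is it a price of monotonicity. Kernel estimators attain $n^{-s/(2s+1)}$ on these classes (Tsybakov, 2009, chapter 1), and projecting them on the decreasing functions does not increase integrated square error. For smooth monotone estimators of this kind see Mammen (1991), Eggermont and LaRiccia (2000), and van der Vaart and van der Laan (2003).

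The closest earlier work is JPW and its maximum score companion (Jun, Pinkse, and Wan, 2017). We know of no previous lower bound that holds across priors for these estimators. Bounds for an entire method are familiar for linear estimators (Donoho and Johnstone, 1998) and for Gaussian priors (Agapiou and Wang, 2021). They rest on linearity, which (1) lacks.

The deterministic part of our argument concerns approximation of a convex function by logarithms of Laplace transforms. It has relatives in the theory of Bergman kernels: see Song and Zelditch (2010) for the strictly convex case and Marinescu and Savale (2024) for degenerate curvature. Our upper bound borrows the inequality of Glaeser (1963) and a localization in the manner of Fefferman and Phong (1978). Ghisi and Gobbino (2013) prove related estimates for roots of smooth functions.

Section 2 gives the intuition. Section 3 treats regular priors and section 4 arbitrary ones. All proofs are in the appendices.

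## 2. Sketch

The discussion in this section is heuristic.

**2.1. Bias.** Where $f'<0$, the flat prior estimator resembles a kernel estimator with bandwidth $1/(\alpha\sqrt{-f'})$ and bias $-f''/(2\alpha^2f')$. One value of $\alpha$ thus smooths little where $f$ is steep and heavily where $f$ is flat.

Suppose that $f(x_0+u)=f(x_0)-u^3$. The bias grows as $u$ approaches zero, until $|u|$ is comparable to the bandwidth, which happens at $|u|\approx\alpha^{-1/2}$. The bias is then of order $\alpha^{-3/2}$, so its $\mathbb L^p$ norm is at least of order $\alpha^{-(3p+1)/(2p)}$.

A Hölder class also contains staircases that have such an inflection every $r$ units and steps of height $r^s$. These cannot be resolved if $\alpha^2r^{s+1}\le1$, which produces a bias of order $\alpha^{-2s/(s+1)}$ on a set of fixed measure. The larger of the two contributions is $\alpha^{-2\sigma/(\sigma+1)}$.

No prior removes this error. Whatever $\pi$ is, (1) is the mean function of an exponential family, so the slope of $\hat{\boldsymbol f}$ is inversely proportional to a quasi–posterior variance. If $\hat{\boldsymbol f}$ moves appreciably on both sides of $x_0$, then the quasi–posterior has light tails. Its variance is then small, and $\hat{\boldsymbol f}$ cannot be flat at $x_0$.

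**2.2. Noise.** So $\alpha$ must be large. But where $f$ is steep, an accurate $\hat{\boldsymbol f}$ forces the quasi–posterior to have width at most of order $1/\alpha$, again for any prior. The estimator then reproduces the fluctuations of the data in windows of that width, at a cost of $\sqrt{\alpha/n}$. Equating the two errors yields (2) at

$$
\alpha_n^*=n^{(\sigma+1)/(5\sigma+1)},
$$

which lies between $n^{1/5}$ and $n^{1/3}$.

## 3. Regular priors

Let $I=[1/4,3/4]$. A *prior* is a finite measure on $[0,1]$ that charges both $[0,1/4)$ and $(3/4,1]$. For any prior, (1) is smooth and strictly decreasing in $\eta\in\mathbb R$ and its range contains $I$. Hence $\hat{\boldsymbol f}$ is well defined on $I$.

Fix $s>1$, $L>0$, and $1\le p\le\infty$, and let $\ell=\lceil s\rceil-1$. Let $\mathscr F=\mathscr F(s,L)$ consist of the nonincreasing densities on $[0,1]$ for which

$$
|f^{(j)}|\le L\quad(1\le j\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}.
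$$

Our risk is

$$
\mathscr R_p(\hat{\boldsymbol f},f)=\Big\|\big(\mathbb E|\hat{\boldsymbol f}-f|^2\big)^{1/2}\Big\|_{\mathbb L^p(I)}.
$$

Thus $\mathscr R_2^2$ is the mean integrated square error and $\mathscr R_\infty^2$ is the largest pointwise mean square error. Data–dependent choices are assumed measurable.

**Assumption A.** *The sequence $\alpha_n$ is nonrandom, diverges, and depends on neither $f$ nor the point of evaluation. The prior has a positive density on $[0,1]$ whose logarithm is Lipschitz with a fixed constant $M$. Subject to this, the prior may depend on $n$, $f$, the data, and the point of evaluation.*

Assumption A covers the estimated priors in theorem 2 of JPW, provided that the bounds required there hold surely rather than with probability approaching one.

**Theorem 1.** *Let assumption A hold and put*

$$
\rho_n=\alpha_n^{-2\sigma/(\sigma+1)}+\sqrt{\min(\alpha_n,n^{1/3})/n}.
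$$

*There are constants $0<c<C<\infty$, depending only on $s,L,p$, such that for all large $n$,*

$$
c\rho_n\le\sup_{f\in\mathscr F}\mathscr R_p(\hat{\boldsymbol f},f)\le C\rho_n.
$$

*The lower bound remains valid if the supremum is restricted to infinitely differentiable densities with $f'<0$ everywhere.*

*Proof.* See appendix D. □

The order of $\rho_n$ is smallest at $\alpha_n\asymp\alpha_n^*$, where it equals (2). The table gives the exponent $\beta$ of the worst case risk $n^{-\beta}$.

| $s$ | $p=\infty$, $\alpha_n=n^{1/5}$ | $p=\infty$, best $\alpha_n$ | $p=2$, best $\alpha_n$ | kernel estimator |
|---|---|---|---|---|
| $2$ | $4/15$ | $4/11$ | $4/11$ | $2/5$ |
| $3$ | $3/10$ | $3/8$ | $3/8$ | $3/7$ |
| $\ge7$ | $3/10$ | $3/8$ | $7/18$ | $s/(2s+1)$ |

The choice $\alpha_n=n^{1/5}$ balances bias and variance pointwise. Yet for $p=\infty$ and every $s>1$, its worst case risk is of larger order than $n^{-1/3}$, which is available by taking $\alpha_n\ge n^{1/3}$.

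## 4. Arbitrary priors

Assumption A does not cover the Jeffreys–like prior $\sqrt{-f'}$ uniformly over $\mathscr F$, since its logarithm can be steep where $f'$ is nearly zero. One might hope that this prior, or a higher order refinement, restores the fast rates. We therefore drop all regularity conditions on the prior.

**Assumption B.** *There is a nonrandom list $\mathscr D_n$ of at most $\exp(A_n)$ pairs, each consisting of a positive input parameter and a prior. The list may depend on $f$. The estimator uses, at all points of $I$, the input parameter $\hat{\boldsymbol\alpha}$ and the prior $e^{\hat{\boldsymbol\psi}}\hat{\boldsymbol\pi}$, where $(\hat{\boldsymbol\alpha},\hat{\boldsymbol\pi})\in\mathscr D_n$ and $\hat{\boldsymbol\psi}$ is Lipschitz with a fixed constant $M$. Both the pair and $\hat{\boldsymbol\psi}$ may depend on $f$ and the data in any way.*

**Theorem 2.** *There is a $c>0$, depending only on $s,L,p$, with the following property. Let $\alpha_n^*\le A_n\le n^{1/3}$. There are infinitely differentiable $f_n\in\mathscr F$ with $f_n'<0$ everywhere such that every estimator satisfying assumption B has, for all large $n$,*

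$$
\mathscr R_p(\hat{\boldsymbol f},f_n)\ge cA_n^{-2\sigma/(\sigma+1)}.
$$

*In particular, lists of at most $\exp(\alpha_n^*)$ pairs cannot improve on the order (2).*

**Theorem 3.** *Let $f^\circ(x)=1-(x-1/2)^3$, let $1<p\le\infty$, and let $n^{p/(4p+1)}\le A_n\le n^{1/3}$. There is a $c>0$, depending only on $p$, such that every estimator satisfying assumption B has, for all large $n$,*

$$
\mathscr R_p(\hat{\boldsymbol f},f^\circ)\ge cA_n^{-(3p+1)/(2p)}.
$$

*For the smallest permitted $A_n$ the bound is $cn^{-(3p+1)/(8p+2)}$. At $p=\infty$ the exponents are read as limits.*

*Proof.* Both theorems are proved in appendix C. □

Since $\alpha_n^*\ge n^{1/5}$, the lists are large. They accommodate a data–driven $\alpha$ together with any family of priors indexed by $n^{1/5}/\log^2n$ estimated coefficients, if each estimate is rounded to a grid with polynomially many points. By theorem 1, the flat prior already attains the best worst case order available to such procedures.

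Some restriction on data dependence is necessary. The infeasible prior $\exp\{\alpha^2(F-\boldsymbol F_n)\}d\theta$ cancels the sample altogether. Theorem 3 quantifies how much dependence is needed: to obtain $\mathscr R_\infty=O(n^{-\beta})$ at $f^\circ$ with $3/8<\beta\le1/2$, the logarithm of the list size must be at least of order $n^{2\beta/3}$.

The lower bounds come from events of probability at least one half, so they are not caused by rare large errors. They do not cover an input parameter that varies with the point of evaluation, or summaries of the quasi–posterior other than its mean.

## Appendix A. Notation and preliminaries

Write $\lambda=\alpha^2$ and $I^*=[5/8,3/4]$. Let $\mu_\eta$ be the quasi–posterior whose mean is (1). The positive constants $c,C$ may change from line to line.

We repeatedly use Chebyshev's order inequality in the following form: reweighting a distribution by a nonincreasing function does not increase its mean.

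**Lemma A.1.** *If $\psi$ is Lipschitz with constant $M$, then replacing $\pi$ by $e^\psi\pi$ changes $\hat{\boldsymbol f}(x)$ by at most $M/\lambda$.*

*Proof.* Let $\eta=\hat{\boldsymbol f}(x)$. The new quasi–posterior at $\eta+M/\lambda$ is $\mu_\eta$ reweighted by the nonincreasing function $e^{\psi(\theta)-M\theta}$. Its mean is therefore at most $x$. Likewise, the new mean at $\eta-M/\lambda$ is at least $x$. □

**Lemma A.2.** *For $h>0$ let*

$$
\boldsymbol Z_h(x)=\sup_{\theta\in[0,1]}\frac{|(\boldsymbol F_n-F)(\theta)-(\boldsymbol F_n-F)(x)|}{|\theta-x|+h}.
$$

*Then $\mathbb E\boldsymbol Z_h^2(x)\le C\|f\|_\infty/(nh)$ for an absolute constant $C$.*

*Proof.* For a pointwise measurable VC class, the second moment of the supremum of the empirical process is at most a constant times that of the envelope. The constant depends only on the VC index (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1).

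Apply this to intervals with one endpoint at $x$. The supremum of the numerator over $|\theta-x|\le2^kh$ then has second moment at most $C\|f\|_\infty2^kh/n$. Divide by $4^{k-1}h^2$ and sum over $k\ge0$. □

## Appendix B. Approximation by Laplace curves

Call $\varphi$ a *$\lambda$–curve* on an interval $J$ if there is a finite, compactly supported measure $\nu$, not concentrated at a point, with the following property. For every $x\in J$, the probability measure proportional to $e^{-\lambda\theta\varphi(x)}\nu(d\theta)$ has mean $x$.

Such curves are smooth and decreasing. For every prior and every sample, $\hat{\boldsymbol f}$ is a $\lambda$–curve on $I$, with $\nu=e^{\lambda\boldsymbol F_n}\pi$.

**Lemma B.1.** *Let $\varphi$ be a $\lambda$–curve.*

*(i) It is a $k\lambda$–curve for every positive integer $k$.*

*(ii) For $r,\delta>0$ and real $x_0,y$, the function $t\mapsto\{\varphi(x_0+rt)-y\}/\delta$ is a $\lambda r\delta$–curve.*

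*(iii) If $\varphi(x-1/2)-\varphi(x)$ and $\varphi(x)-\varphi(x+1/2)$ are both at least $2/\lambda$, then $-\varphi'(x)\ge1/\lambda$.*

*Proof.* For (i), use the image of $\nu^{\otimes k}$ under averaging of the coordinates. For (ii), use the image of $e^{-\lambda\theta y}\nu(d\theta)$ under $\theta\mapsto(\theta-x_0)/r$.

For (iii), let $\mu$ be the member of the family with mean $x$, and put $\kappa(v)=\log\int e^{v(\theta-x)}d\mu$. Then $\kappa'(v)=\varphi^{-1}\{\varphi(x)-v/\lambda\}-x$. By assumption this lies in $[-1/2,1/2]$ for $|v|\le2$. Hence $\kappa(\pm2)\le1$ and

$$
1+2\operatorname{Var}(\mu)\le\int\cosh\{2(\theta-x)\}\,d\mu\le e.
$$

So $\operatorname{Var}(\mu)\le1$. Finally, $-\varphi'(x)=1/\{\lambda\operatorname{Var}(\mu)\}$. □

**Lemma B.2.** *There is an absolute $c_0>0$ with the following property. If $\varphi$ is a $\lambda$–curve on $[x_0-r,x_0+r]$, $a>0$, and $\lambda ar^4\le1$, then for every real $y$,*

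$$
\int_{-r}^r|\varphi(x_0+u)-y+au^3|\,du\ge c_0ar^4.
$$

*Proof.* By B.1(ii) with $\delta=ar^3$ we may take $x_0=y=0$, $a=r=1$, and $\lambda\le1$. By B.1(i) we may instead take $128\le\lambda\le129$.

Let $\epsilon=10^{-4}$ and suppose that $|\varphi(t)+t^3|\le\epsilon$ on $[-3/4,3/4]$. The function $t^3$ rises by at least $1/32$ over every interval of length $1/2$, and $1/32-2\epsilon\ge2/\lambda$. So B.1(iii) gives $-\varphi'\ge1/129$ on $[-1/4,1/4]$. Consequently

$$
\frac1{1032}\le\varphi(-1/16)-\varphi(1/16)\le\frac1{2048}+2\epsilon,
$$

which is false.

Thus $|\varphi(t_0)+t_0^3|>\epsilon$ for some $|t_0|\le3/4$. Since $\varphi$ is monotone, $|\varphi(t)+t^3|\ge\epsilon-3|t-t_0|$ on one side of $t_0$. Take $c_0=\epsilon^2/6$. □

**Lemma B.3.** *There are $c,c_1>0$, depending only on $s,L,p$, such that for all large $A$ there are an infinitely differentiable $f_A\in\mathscr F$ with $f_A'<0$ and an interval $U_A\subset I$ satisfying:*

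*(i) $1/2\le f_A\le3/2$, and $-f_A'\ge c_1$ on $I^*$;*

*(ii) every $\lambda$–curve $\varphi$ on $I$ with $\lambda\le A^2$ has*

$$
|U_A|^{1/p-1}\int_{U_A}|\varphi-f_A|\ge cA^{-2\sigma/(\sigma+1)}.\tag{3}
$$

*If $p>1$ and $\sigma=3+4/(p-1)$, then (i) and (ii) also hold with $f^\circ$ in place of $f_A$, for a suitable $U_A$ and constants depending only on $p$.*

*Proof.* We first construct a density $f$ without insisting on $f'<0$.

Suppose that $\sigma=3+4/(p-1)$. For $0<a\le1$ take $f(x)=1-a(x-1/2)^3$, $r=(aA^2)^{-1/4}$, and $U_A=[1/2-r,1/2+r]$. Property (i) is immediate. By B.2 the left side of (3), with $f$ for $f_A$, is at least

$$
(2r)^{1/p-1}c_0A^{-2}=cA^{-(3p+1)/(2p)}=cA^{-2\sigma/(\sigma+1)}.
$$

The case $a=1$ proves the last assertion.

Otherwise $\sigma=s$. Fix infinitely differentiable nondecreasing functions $S$ and $G$ such that

- $S(t)=t^3$ for $|t|\le1/4$, and $S(t+1)=S(t)+1$ for all $t$;
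- $G=0$ on $[0,1/2]$, and $G'>0$ on $(1/2,1]$.

Take $r=A^{-2/(s+1)}$, $U_A=[1/4,1/2]$, and

$$
f(x)=y_A-a\{G(x)+r^sS(x/r)\},
$$

where $0<a\le1$ and $y_A$ makes $f$ integrate to one. The Hölder norm of order $s$ of $r^sS(\cdot/r)$ on $[0,1]$ is bounded uniformly in $r\le1$.

For large $A$, the interval $U_A$ contains at least $1/(8r)$ of the disjoint intervals $[jr-r/4,jr+r/4]$ with $j$ an integer. On each of them, $f(jr+u)=f(jr)-ar^{s-3}u^3$. Since $\lambda r^{s+1}\le1$, B.2 shows that each contributes at least $cr^{s+1}$ to $\int|\varphi-f|$. The total is at least $cr^s=cA^{-2s/(s+1)}$.

In both cases, fix $a$ so small that $f\in\mathscr F(s,L/2)$ and $3/4\le f\le5/4$. Then put $f_A(x)=f(x)-A^{-3}(x-1/2)$. This makes the derivative negative everywhere and changes the left side of (3) by at most $A^{-3}$, which is negligible. □

## Appendix C. Theorems 2 and 3

**Lemma C.1.** *Let $f$ be a continuously differentiable density on $[0,1]$ with $1/2\le f\le3/2$ and with $-f'\ge c_1>0$ on $I^*$. There are $c>0$ and $n_0$, depending only on $c_1$, with the following property. Let $n\ge n_0$ and $n^{1/5}\le A\le n^{1/3}$. For any nonrandom list of at most $e^A$ pairs $(\alpha,\pi)$ with $\alpha\ge A$, the probability that*

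$$
\int_{I^*}|\hat{\boldsymbol f}-f|>c\sqrt{A/n}\quad\text{for every pair in the list}
$$

*is at least $1/2$.*

*Proof.* We show that two samples on which the same pair is accurate must have nearly equal counts in many small intervals, provided that they agree elsewhere.

*Step 1: constants.* By A.2 there is an absolute $B\ge1$ such that $\mathbb P\{\boldsymbol Z_h(x)>B/\sqrt{nh}\}\le1/32$ for all $x,h$. For a constant $K$ put

$$
h=K/A,\qquad \tau=\sqrt{h/n},\qquad v=c_1h/2,\qquad w=4B\tau/h,\qquad \epsilon=e^{-c_1K^2/8}.
$$

We have $\tau\le K^{-3/2}h^2$, and $\lambda vh\ge c_1K^2/2$ for every pair in the list. So we can fix $K$, depending only on $c_1$, such that

$$
\tau\le vh/8,\qquad w\le v/8,\qquad \lambda(v-w)h\ge1,\qquad 104B\epsilon\le e^{-200K}.\tag{4}
$$

Place $m=\lfloor1/(40h)\rfloor$ consecutive cells of length $5h$ in $I^*$. For large $n$ we have $m\ge A/(50K)$. The cell $[t,t+5h]$ has *core* $(t+2h,t+3h]$ and *anchors* $t+h$ and $t+4h$.

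Given a pair and a sample, call a cell *good* if

- the integral of $|\hat{\boldsymbol f}-f|$ over the cell is at most $\epsilon\tau$, and
- $\boldsymbol Z_h\le B\tau/h=B/\sqrt{nh}$ at both anchors.

*Step 2: in a good cell the quasi–posterior is concentrated.* Let $Y=f([t+h/2,t+9h/2])$. We claim that $\hat{\boldsymbol\theta}(\eta)$ lies in the cell for all $\eta\in Y$.

Indeed, if $\hat{\boldsymbol\theta}(\eta)>t+5h$, then $\hat{\boldsymbol f}>f(t+9h/2)$ throughout the cell. The integral of $|\hat{\boldsymbol f}-f|$ over $[t+9h/2,t+5h]$ is then at least $c_1h^2/8>\tau$, a contradiction. The other side is symmetric.

Computing the area between the graphs of $\hat{\boldsymbol f}$ and $f$ horizontally therefore gives

$$
\int_Y|\hat{\boldsymbol\theta}-f^{-1}|\le\epsilon\tau.\tag{5}
$$

Let $z$ be an anchor and $\eta=f(z)$. Then $[\eta-v,\eta+v]\subset f([z-h/2,z+h/2])\subset Y$. By (4) and (5),

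$$
\frac1\lambda\log\int e^{\pm\lambda v(\theta-z)}d\mu_\eta=\pm\int_0^v\{\hat{\boldsymbol\theta}(\eta\mp y)-z\}\,dy\le\epsilon\tau+\frac{vh}2\le\frac{5vh}8.
$$

Hence

$$
\int e^{\lambda v|\theta-z|}d\mu_\eta\le2e^{5\lambda vh/8}.\tag{6}
$$

*Step 3: comparison of two samples.* Fix a pair. Take two samples of size $n$ that have the same observations outside the union of the cores, and a cell that is good for both. Mark the second sample by a dagger and let $D=\boldsymbol F_n^\dagger-\boldsymbol F_n$.

Let $z$ be an anchor of this cell. The function $D$ is constant on $[z-h,z+h]$. Outside that interval, the bounds on $\boldsymbol Z_h(z)$ for the two samples give $|D(\theta)-D(z)|\le w|\theta-z|$.

Put $\Lambda(\eta)=\lambda^{-1}\log\int e^{\lambda\{\boldsymbol F_n(\theta)-\theta\eta\}}\pi(d\theta)$. At $\eta=f(z)$,

$$
\begin{aligned}
\Lambda^\dagger(\eta)-\Lambda(\eta)-D(z)&=\frac1\lambda\log\int e^{\lambda\{D(\theta)-D(z)\}}d\mu_\eta\\
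&\le w\int_{|\theta-z|>h}|\theta-z|\,e^{\lambda w|\theta-z|}d\mu_\eta\\
&\le wh\,e^{-\lambda(v-w)h}\int e^{\lambda v|\theta-z|}d\mu_\eta\\
&\le2wh\,e^{-\lambda vh/4}\le8B\epsilon\tau.
\end{aligned}
$$

The first inequality uses $\log y\le y-1$ and $e^y-1\le ye^y$. The second holds because $ue^{-\lambda(v-w)u}$ decreases for $u\ge h$, by (4). The third follows from (4) and (6). Exchanging the samples bounds the absolute value of the left side by the same amount.

Since $\Lambda'=-\hat{\boldsymbol\theta}$, (5) shows that $\Lambda^\dagger-\Lambda$ varies by at most $2\epsilon\tau$ on $Y$. So the values of $D$ at the two anchors differ by at most $18B\epsilon\tau$. Equivalently, the two samples' counts in the core differ by at most $18B\epsilon\sqrt{nh}$.

*Step 4: many good cells are improbable.* Fix a pair and a set $\mathscr J$ of cells. Let $E$ be the set of $n$–point configurations for which all cells in $\mathscr J$ are good.

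Consider a Poisson process with intensity $nf$, and condition on its points outside the cores. The core counts are independent Poisson variables with means at least $nh/2$. Each therefore takes any given value with probability at most $\sqrt{2/(nh)}$.

By step 3, membership in $E$ confines the core count of each cell in $\mathscr J$ to an interval of length $18B\epsilon\sqrt{nh}$ determined by the conditioning. Since $nh\ge Kn^{2/3}$, for large $n$ the Poisson probability of $E$ is at most

$$
\Big\{\big(18B\epsilon\sqrt{nh}+1\big)\sqrt{2/(nh)}\Big\}^{|\mathscr J|}\le(26B\epsilon)^{|\mathscr J|}.
$$

The process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and it is then distributed as the sample. Sum over pairs and over sets $\mathscr J$ with $|\mathscr J|\ge m/2$. By (4), the probability that some pair has at least $m/2$ good cells is at most

$$
e\sqrt n\,e^A2^m(26B\epsilon)^{m/2}\le e\sqrt n\,e^{A-100Km}\le e\sqrt n\,e^{-A}.
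$$

This is below $1/4$ for large $n$.

*Step 5: conclusion.* The expected number of cells that violate the condition on $\boldsymbol Z_h$ is at most $m/16$. So with probability at least $3/4$ there are at most $m/4$ such cells.

Combining this with step 4, with probability at least $1/2$ every pair has more than $m/4$ cells on which the integrated error exceeds $\epsilon\tau$. Finally, $m\epsilon\tau/4\ge\epsilon\sqrt{A/n}\big/\big(200\sqrt K\big)$. □

**Proof of theorems 2 and 3.** Write $A=A_n$, and take $f=f_A$ and $U=U_A$ from B.3. Put

$$
\boldsymbol T=|U|^{1/p-1}\int_U|\hat{\boldsymbol f}-f|+\int_{I^*}|\hat{\boldsymbol f}-f|.
$$

By Fubini's theorem and Hölder's inequality, $\mathbb E\boldsymbol T\le2\mathscr R_p(\hat{\boldsymbol f},f)$.

If $\hat{\boldsymbol\alpha}\le A$, then $\boldsymbol T\ge cA^{-2\sigma/(\sigma+1)}$ by B.3, whatever the sample.

Apply C.1 to the pairs in $\mathscr D_n$ with $\alpha>A$. On the event in that lemma, if $\hat{\boldsymbol\alpha}>A$, then A.1 gives $\boldsymbol T\ge c\sqrt{A/n}-M/A^2$. Because $A\ge\alpha_n^*$, we have $\sqrt{A/n}\ge A^{-2\sigma/(\sigma+1)}$, and $M/A^2$ is of smaller order.

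So for large $n$, $\boldsymbol T\ge cA^{-2\sigma/(\sigma+1)}$ with probability at least $1/2$. This proves theorem 2.

For theorem 3, repeat the argument with $f=f^\circ$ and $s=\sigma=3+4/(p-1)$. In that case $\alpha_n^*=n^{p/(4p+1)}$ and $2\sigma/(\sigma+1)=(3p+1)/(2p)$. □

## Appendix D. Theorem 1

In lemmas D.1 to D.3 the prior is flat on $[0,1]$, $\lambda\ge1$, and $f\in\mathscr F$. Let $g=-f'\ge0$. Let $\bar f$ be the curve obtained by using $F$ instead of $\boldsymbol F_n$ in (1), and put $b=\bar f-f$.

**Lemma D.1.** *Let $x\in I$, $[x-r,x+r]\subset[0,1]$, and $K\ge1$.*

*(i) If $|g(x+u)-g(x)|\le K\{g(x)|u|/r+1/(\lambda r^2)\}$ for $|u|\le r$, then $|b(x)|\le3K/(\lambda r)$.*

*(ii) If, for some $\beta$, $|g(x+u)-g(x)-\beta u|\le K/(\lambda r^2)$ for $|u|\le r$, then $|b(x)|\le6K/(\lambda r)$.*

*Proof.* For (i), replacing $r$ by $r/K$ reduces the claim to $K=1$. Put $\gamma=\lambda r^2g(x)$ and $\phi(t)=\lambda r\{f(x+rt)-f(x)\}$. On $[-1,1]$ we have $|\phi'(t)+\gamma|\le\gamma|t|+1$, so $\phi(t)\le1-\gamma t+\gamma t^2/2$ there. For $t>1$, monotonicity gives $\phi(t)\le1-\gamma/2$. Together these imply

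$$
\phi(t)\le1-\frac{\gamma t}{1+2t}\qquad\text{for all }t>-1/2\text{ in the domain of }\phi.
$$

Consider the population quasi–posterior at $\eta=f(x)+3/(\lambda r)$, in the variable $t=(\theta-x)/r$. For $t>-1/2$, its log density has derivative

$$
\phi(t)-3\le\frac{\gamma/4}{t+1/2}-\Big(2+\frac\gamma2\Big).
$$

The right side is the derivative of the log density when $t+1/2$ has a gamma distribution with shape $1+\gamma/4$ and rate $2+\gamma/2$. Under that distribution $t$ has mean zero.

By Chebyshev's order inequality, the quasi–posterior mean of $t$ given $t>-1/2$ is nonpositive. So is the unconditional mean, and hence $b(x)\le3/(\lambda r)$. Replacing $\phi(t)$ by $-\phi(-t)$ gives the opposite bound.

For (ii) we use Glaeser's argument. Since $g(x\pm r)\ge0$, we have $|\beta|r\le g(x)+K/(\lambda r^2)$. So (i) applies with $2K$ in place of $K$. □

**Lemma D.2.** *$\|b\|_{\mathbb L^p(I)}\le C\lambda^{-\sigma/(\sigma+1)}$, where $C$ depends only on $s,L,p$.*

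*Proof.* Since $\mathscr F(s,L)\subset\mathscr F(\sigma,L)$, we may assume that $s=\sigma$. Let $r_0=\lambda^{-1/(s+1)}$. The target is $Cr_0^s=C/(\lambda r_0)$.

If $s\le3$, apply D.1(ii) with $r=r_0/4$, taking $\beta=0$ for $s\le2$ and $\beta=g'(x)$ otherwise. This gives $|b|\le Cr_0^s$ on $I$.

Now let $s>3$. Then $p\le(s+1)/(s-3)$, and it suffices to treat $p=(s+1)/(s-3)$, which exceeds one.

*Step 1: localization.* Put $k=s-1$. For $x\in I$ let

$$
R=R(x)=\max\Big\{r_0,\ \max_{0\le j\le\ell-1}|g^{(j)}(x)|^{1/(k-j)}\Big\}\le C.
$$

By Taylor's theorem, for $0<\kappa\le1$, $|u|\le\kappa R$, and $0\le j\le\ell-1$,

$$
|g^{(j)}(x+u)-g^{(j)}(x)|\le(\ell+L)\kappa^{s-\ell}R^{k-j}.\tag{7}
$$

Fix $\kappa$, depending only on $s,L$, such that $(\ell+L)\kappa^{s-\ell}\le1/2$ and $\kappa R\le1/4$ for all $x$. Let $J=[x-\kappa R,x+\kappa R]$ and let $J'$ be its open middle half. We will prove that

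$$
\int_{J'\cap I}|b|^p\le CRr_0^{sp}.\tag{8}
$$

This suffices. Finitely many of the intervals $J'$ cover $I$ with no point in more than two of them, so their lengths $\kappa R$ sum to at most $2$.

*Step 2: a uniform bound.* By (7), $|g''|\le2R^{s-3}$ on $J$. Put $r_1=(\kappa/2)(\lambda R^{s-3})^{-1/4}$. Since $R\ge r_0$, we have $r_1\le\kappa R/2$. Also $R^{s-3}r_1^2\le1/(\lambda r_1^2)$, so D.1(ii) yields

$$
|b|\le6/(\lambda r_1)\quad\text{on }J'\cap I.\tag{9}
$$

If $R=r_0$, then $r_1=\kappa r_0/2$ and (8) follows.

*Step 3: a bound away from finitely many points.* Suppose that $R>r_0$. Then $|g^{(j)}(x)|=R^{k-j}$ for some $j$. By (7), $|g^{(j)}|/R^{k-j}\in[1/2,3/2]$ on $J$.

Let $\mathscr Z$ consist of the endpoints of $J$ and the zeros in $J$ of $g,\dots,g^{(j-1)}$. By Rolle's theorem it has at most $C$ elements. Let $d(y)$ be the distance from $y$ to $\mathscr Z$. We claim that

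$$
|g'(y)|\le Cg(y)/d(y)\quad\text{for }y\in J\setminus\mathscr Z.\tag{10}
$$

For $j=0$ this follows from $g\ge R^k/2$, $|g'|\le2R^{k-1}$, and $d\le R$.

For $j\ge1$ we use downward induction. Write $J_y=[y-d(y)/2,y+d(y)/2]$. Suppose that $|g^{(i+1)}|\ge c|g^{(i+1)}(y)|$ on $J_y$ for every $y\in J\setminus\mathscr Z$, as is true for $i=j-1$. Neither $g^{(i)}$ nor $g^{(i+1)}$ vanishes on $J_y$. Moving from $y$ in the direction in which $|g^{(i)}|$ decreases therefore shows that

$$
|g^{(i)}(y)|\ge c|g^{(i+1)}(y)|\,d(y)/2.
$$

Thus $\big|(\log|g^{(i)}|)'\big|\le C/d$. Integrating over $J_y$, where $d\ge d(y)/2$, gives the induction hypothesis for $g^{(i)}$. At $i=0$ we obtain (10).

By (10), $|g(y+u)-g(y)|\le Cg(y)|u|/d(y)$ for $|u|\le d(y)/2$. So D.1(i) gives $|b(y)|\le C/\{\lambda d(y)\}$. Together with (9) and $p>1$, this implies

$$
\int_{J'\cap I}|b|^p\le C\lambda^{-p}\int_J\max(d,r_1)^{-p}\le C\lambda^{-p}r_1^{1-p}\le C\lambda^{-p+(p-1)/4}R^{(s-3)(p-1)/4}.
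$$

Since $p-1=4/(s-3)$, the last expression equals $CRr_0^{sp}$. This proves (8). □

**Lemma D.3.** *Suppose that $h=\max(1/\alpha,n^{-1/3})\le1/4$. For $x\in I$,*

$$
|\hat{\boldsymbol f}(x)-f(x)|\le|b(x)|+C\{\boldsymbol Z_h(x)+(nh)^{-1/2}\},
$$

*where $C$ depends only on $L$.*

*Proof.* Let $W(\theta,y)=\exp\big[\lambda\{F(\theta)-F(x)-(\theta-x)(f(x)+y)\}\big]$ and

$$
\Gamma(y)=\log\int_0^xuW(x-u,y)\,du-\log\int_0^{1-x}uW(x+u,y)\,du.
$$

Define $\hat{\boldsymbol\Gamma}$ in the same way from $\boldsymbol F_n$. Both functions are increasing. Their zeros are $b(x)$ and $\hat{\boldsymbol f}(x)-f(x)$, respectively. By the definition of $\boldsymbol Z=\boldsymbol Z_h(x)$,

$$
\hat{\boldsymbol\Gamma}(y)\ge\Gamma(y-\boldsymbol Z)-2\lambda h\boldsymbol Z.\tag{11}
$$

Let $y_0=0$ if $\alpha\le n^{1/3}$ and $y_0=Lh$ otherwise. In both cases $y_0\le L(nh)^{-1/2}$. For $y\ge y_0$ and $0\le u\le h$,

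$$
\partial_u\log W(x-u,y)\ge\lambda(y-Lh)\ge-L/h.
$$

Now $\Gamma'(y)/\lambda$ is at least the mean of the density proportional to $uW(x-u,y)$ on $[0,x]$. That mean is at least the conditional mean given $u\le h$. By Chebyshev's order inequality, this is in turn at least the mean of the density proportional to $ue^{-Lu/h}$ on $[0,h]$. The last mean equals $ch$, with $c$ depending only on $L$.

Hence $\Gamma'\ge c\lambda h$ on $[y_0,\infty)$. By (11), $\hat{\boldsymbol\Gamma}$ is nonnegative at $\max\{b(x),y_0\}+(1+2/c)\boldsymbol Z$. This bounds $\hat{\boldsymbol f}(x)-f(x)$ from above. Exchanging the two sides of $x$ gives the bound from below. □

**Proof of theorem 1.** By A.1, the estimator differs from the flat prior estimator by at most $M/\alpha_n^2=o(\rho_n)$ at every point. So we may assume that the prior is flat. The upper bound then follows from D.3, D.2, and A.2, since $\|f\|_\infty\le1+L$.

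For the lower bound, B.3 with $A=\alpha_n$ and Hölder's inequality give a density at which the risk is at least $c\alpha_n^{-2\sigma/(\sigma+1)}$. If $\alpha_n\le\alpha_n^*$, this term dominates $\rho_n$ and we are done.

Otherwise let $A=\min(\alpha_n,n^{1/3})$. Apply C.1 to the density $f_A$ of B.3 and to the list consisting of $\alpha_n$ and the flat prior. The risk at $f_A$ is at least $c\sqrt{A/n}$. The larger of the two lower bounds is at least $c\rho_n$, and both densities are infinitely differentiable with negative derivative everywhere. □
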